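\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Stabilization of networks of hyperbolic PDEs for every in-domain coupling: position and minimal number of inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear hyperbolic balance laws on a finite connected graph, with constant distinct speeds of both signs on each edge, arbitrary junction matrices, and finitely many scalar inputs acting at the junctions or inside the edges. We determine all input configurations for which the network is stabilizable whatever its continuous in-domain couplings. They are recognized by finitely many rank tests. If the tests succeed, a feedback built from the couplings brings the state to zero in a time that depends only on the speeds, with no spectral or dissipativity assumption. If they fail, some smooth couplings create an unstable mode that no input affects. We then compute the minimal number of inputs. For $2\times2$ systems and junction matrices with no vanishing minor, it is the brush number of the graph, and finding it is NP-hard. For $2\times2$ systems and Kirchhoff-type junctions, it is given by a closed formula. Finally, for $2\times2$ systems with no vanishing minor and inputs on individual inlets, we find the exact number of parameters from which a family of couplings can robustly lose stabilizability.
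\end{abstract}

\section{Introduction}
Canals, pipelines, transmission lines and roads form networks on which waves travel along the edges and are scattered at the junctions~\cite{BC}. Only a few junctions can usually be equipped with actuators. Their number and position are fixed at installation, whereas the in-domain couplings, which come from friction, slope or the operating point, change afterwards. It is therefore important to know which placements remain effective for all couplings.

For chains, backstepping gives stabilizing controllers when the input acts at an extremity~\cite{Auriol}. The designs for an interior input assume in addition that certain holomorphic functions have no common zero~\cite{Redaud,BAB1}. Braun, Auriol and Brivadis~\cite{BAB2} examined the two-input configurations of a chain of three $2\times2$ systems. They observed that one interior configuration needs no such spectral assumption, and gave an example in which the assumption fails for another. They have since extended their method, based on Integral Difference Equations (IDEs), to general underactuated systems and to networks with cycles~\cite{BAB3,BAB4}. There, the network without in-domain couplings is assumed exponentially stable, and the Fattorini--Hautus condition is a hypothesis on the plant. Generic placement is studied in~\cite{BB} for a model of pedestrian flow on a cycle. These works do not say for which placements on a general network the spectral hypothesis is automatic, nor how many inputs this takes.

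This paper answers both questions for networks with constant distinct speeds of both signs on each edge.
\begin{itemize}
\item Theorem~\ref{thm:main} characterizes the configurations that are stabilizable for every coupling, by a finite procedure that we call the \emph{sweep}. It covers any graph, any junction matrices, systems of any size, and boundary as well as in-domain inputs. These configurations are even stabilizable in finite time.
\item Theorems~\ref{thm:brush} and~\ref{thm:kirchhoff} give the minimal number of inputs for two classes of junctions. The lower bounds hold against all input operators of our model, including those that act at several junctions at once or inside the edges. On a $k\times k$ grid of $2\times2$ systems, Kirchhoff-type junctions require $(k-1)^2+1$ inputs, while $2k-2$ suffice when no minor of a junction matrix vanishes.
\item Theorem~\ref{thm:index} ranks the other placements, for $2\times2$ systems with no vanishing minor and inputs on individual inlets. A combinatorial index plays the role of the codimension of the set of bad couplings. In particular, one input anywhere satisfies the spectral condition for a residual set of couplings.
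\end{itemize}

Several ingredients come from earlier work. Solving the equations sidewise, one edge after another, is a classical method on trees~\cite{DZ,Li}. Avdonin and Zhao~\cite{AZ} carried an edge-by-edge construction over to Kirchhoff wave equations on graphs with cycles, with controls placed along an acyclic orientation; see also~\cite{AE}. A geometric condition for internally controlled waves on graphs is given in~\cite{ADJL}. Rings of convolution operators are used for networks in~\cite{WM}, and frequency criteria for hyperbolic systems are obtained in~\cite{CFMS}. In finite dimension, controllability for all edge weights is characterized by zero forcing~\cite{MZC}, of which the sweep is an analogue, and we borrow the word \emph{fort} from that theory~\cite{FH}. The brush number comes from a graph cleaning problem~\cite{MNP}. To our knowledge, it has not been related to the control of PDEs before.

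Section~\ref{sec:pb} describes the model and states the main theorem. Section~\ref{sec:design} constructs the feedback, and Section~\ref{sec:bad} constructs the bad couplings. Section~\ref{sec:number} counts the inputs, and Section~\ref{sec:index} treats the remaining configurations. Three lemmas are proved in the appendices.

\section{Problem Formulation}\label{sec:pb}

\subsection{Networks and input configurations}
Let $G=(V,E)$ be a finite connected graph without loops and with at least one edge. Multiple edges are allowed. Each edge $e$ is identified with $[0,1]$ and carries a state $w_e(t,x)\in\R^{n_e}$ governed by
\begin{equation}\label{eq:pde}
\partial_tw_e+\Lambda_e\partial_xw_e=\Sigma_e(x)w_e+H_e(x)U(t),\qquad U(t)\in\R^m .
\end{equation}
The matrix $\Lambda_e$ is constant and diagonal. Its entries $\lambda_{e,i}$ are nonzero, distinct, and of both signs, so that $n_e\geq2$. The matrices $\Sigma_e$ and $H_e$ are real and continuous, and $\Sigma_e$ has zero diagonal, as in~\cite{BAB2,BAB4}. We write $\mathcal S$ for the space of such \emph{couplings} $\Sigma=(\Sigma_e)_{e\in E}$, with the uniform norm.

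Set $n=\sum_en_e$. Each of the $n$ components has an \emph{inlet}, at $x=0$ if its speed is positive and at $x=1$ otherwise, and an \emph{outlet} at the opposite end. Let $y(t),z(t)\in\R^n$ collect the inlet and outlet values. The boundary conditions are
\begin{equation}\label{eq:bc}
y(t)=Qz(t)+BU(t),
\end{equation}
where $Q_{ij}=0$ unless inlet $i$ and outlet $j$ lie at the same vertex. The block $Q_v$ of $Q$ at a vertex $v$ is its \emph{junction matrix}. For $w(0)\in L^2$ and $U\in L^2_{\rm loc}$ there is a unique solution along characteristics. It is continuous in time with values in $L^2$ and has traces in $L^2_{\rm loc}$~\cite{BC,CHOS}.

A \emph{configuration} is a pair $(B,H)$. If $H=0$ and the columns of $B$ are the basis vectors $\mathbf e_i$, $i\in Z$, we speak of the \emph{inlet configuration} $Z$. The configurations of~\cite{BAB2} are of this type.

An \emph{end} is a pair $h=(e,k)$ with $k\in\{0,1\}$. Let $C_h=C_{ek}$ be the $n\times n_e$ matrix whose column for a component $i$ of $e$ is $\mathbf e_i$ if $i$ has its inlet at $h$, and $-Q\mathbf e_i$ otherwise. Then
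\begin{equation}\label{eq:C}
y-Qz=\sum_e\big(C_{e0}w_e(t,0)+C_{e1}w_e(t,1)\big).
\end{equation}
The columns of all the $C_h$ span $\R^n$. Those of a given $C_h$ are supported on the inlets at the vertex of $h$.

\subsection{The spectral condition}
For $s\in\C$, define $\Phi_e$ and $\Psi_e$ by
\[
\partial_x\Phi_e=\Lambda_e^{-1}(\Sigma_e-s)\Phi_e,\quad\Phi_e(0,s)=I,\qquad
\Psi_e(x,s)=\Phi_e(x,s)\int_0^x\Phi_e(x',s)^{-1}\Lambda_e^{-1}H_e(x')\,dx'.
\]
The functions $w_e=e^{st}(\Phi_ec_e+\Psi_eu)$, $U=e^{st}u$ solve~\eqref{eq:pde}. For them, $y-Qz-BU=e^{st}F(s)(c,u)$, where the $n\times(n+m)$ matrix $F(s)$ is given by
\[
F(s)(c,u)=\sum_e\Big(C_{e0}c_e+C_{e1}\big(\Phi_e(1,s)c_e+\Psi_e(1,s)u\big)\Big)-Bu .
\]
We call $s$ an \emph{uncontrollable mode} if $\operatorname{rank}F(s)<n$. The \emph{spectral condition} is the absence of uncontrollable modes in $\C$. This is the Fattorini--Hautus test, written with transfer matrices.

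For a row vector $p\neq0$, set $\psi_e=pC_{e0}\Phi_e^{-1}$. Then $pF(s)=0$ if and only if
\begin{equation}\label{eq:adj}
\begin{gathered}
\psi_e'=-\psi_e\Lambda_e^{-1}(\Sigma_e-s),\qquad\psi_e(0)=pC_{e0},\qquad\psi_e(1)=-pC_{e1}\qquad(e\in E),\\
pB+\sum_e\int_0^1\psi_e\Lambda_e^{-1}H_e\,dx=0 .
\end{gathered}
\end{equation}
In that case the functional $\Pi(w)=\sum_e\int_0^1\psi_e\Lambda_e^{-1}w_e\,dx$ is nonzero, because some $pC_h$ is nonzero. Integrating by parts and using~\eqref{eq:bc}--\eqref{eq:adj} gives $\frac d{dt}\Pi(w)=s\Pi(w)$. Hence
\begin{equation}\label{eq:hidden}
\Pi(w(t))=e^{st}\,\Pi(w(0))\qquad\text{for every input }U .
\end{equation}

\subsection{Sweeping configurations}
For $S\subset E$, put
\[
\mathcal U(S)=\{u\in\R^m: H_eu\equiv0\text{ for all }e\notin S\},\qquad
W(S)=B\,\mathcal U(S)+\sum_{e\in S}(\im C_{e0}+\im C_{e1}).
\]
\begin{defn}
The \emph{sweep} starts from $S=\emptyset$. It adds to $S$ an edge $e\notin S$ whenever one of the two ends $h$ of $e$ passes the test $\im C_h\subset W(S)$. The configuration is \emph{sweeping} if the process reaches $S=E$.
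\end{defn}
Since $W(S)$ increases with $S$, the final set does not depend on the choices made. The procedure takes $O(|E|^2)$ tests and does not involve $\Sigma$. Informally, an edge that is entirely controlled from one end supplies free inputs at its other end. Set
\[
\tau=\max_{e}\sum_{i=1}^{n_e}\frac1{|\lambda_{e,i}|},\qquad T_*=(4|E|+6)\tau .
\]
\begin{thm}\label{thm:main}
For a network~\eqref{eq:pde}--\eqref{eq:bc} with given $\Lambda$, $Q$ and configuration $(B,H)$, the following are equivalent.
\begin{enumerate}
\item[(i)] The configuration is sweeping.
\item[(ii)] The spectral condition holds for every $\Sigma\in\mathcal S$.
\item[(iii)] For every $\Sigma\in\mathcal S$ there is a linear time-invariant feedback with finite memory, of the form~\eqref{eq:fb} below, such that the closed loop is well posed in $L^2$ and its whole state vanishes for $t\geq T_*$.
\item[(iv)] For every smooth $\Sigma\in\mathcal S$ and every $w(0)\in L^2$, some $U\in L^2_{\rm loc}$ gives $\|w(t)\|_{L^2}\to0$.
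\end{enumerate}
If the configuration is not sweeping, every real number is an uncontrollable mode for some smooth $\Sigma\in\mathcal S$.
\end{thm}
The sweep is unchanged when $Q$ is multiplied by a nonzero constant. The dichotomy is thus unrelated to the dissipativity of the junctions. The implication (iii)$\Rightarrow$(iv) is clear, and the next two sections prove the rest.

\section{Design of a stabilizing control law in every sweeping configuration}\label{sec:design}
We use backstepping on isolated edges only, through the following known result.
\begin{quote}
For each $e$ there is $k_e\in L^\infty((0,1);\R^{n_e\times n_e})$ such that every solution of $\partial_tw_e+\Lambda_e\partial_xw_e=\Sigma_ew_e$ whose vector of inlet values equals $\int_0^1k_ew_e\,dx$ vanishes for $t\geq\tau$.
\end{quote}
This is the Volterra backstepping theorem of~\cite{HVDK}, applied with zero reflection at $x=0$. See~\cite{CN,HO} for couplings that are merely bounded. Define
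\[
Kw=\Big(\int_0^1k_ew_e\,dx\Big)_{e\in E},\qquad\xi(t)=y(t)-Kw(t).
\]

Let $\M$ be the convolution algebra of compactly supported real measures on $\R$, and $\M[a,b]$ the set of those supported in $[a,b]$. We identify a measure with its Laplace transform and use the same notation for matrices. Products are thus convolutions, and constants are Dirac masses at $0$. A \emph{causal} measure is a Radon measure on $[0,\infty)$.

\begin{lem}\label{lem:IDE}
The matrices $\Phi_e(1,\cdot)^{\pm1}$ and $\Psi_e(1,\cdot)$ belong to $\M[-\tau,\tau]$. Moreover, there are matrices $\Delta,\Gamma\in\M[0,\tau]$, of sizes $n\times n$ and $n\times m$, with the following properties.
\begin{enumerate}
\item[(a)] Every solution of~\eqref{eq:pde}--\eqref{eq:bc} satisfies the IDE
\begin{equation}\label{eq:IDE}
(\Delta*\xi)(t)+(\Gamma*U)(t)=0\qquad\text{for a.e. }t>\tau .
\end{equation}
If $t\geq\tau$ and both $\xi$ and $U$ vanish on $(t-\tau,t)$, then $w(t)=0$.
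\item[(b)] $\Delta$ has a causal inverse $R$.
\item[(c)] $F=[\Delta,\Gamma]M$ for some square matrix $M\in\M[-\tau,\tau]$.
\end{enumerate}
\end{lem}
The proof is in Appendix~\ref{app:IDE}. Our controller has an internal variable $\eta(t)\in\R^n$, with an arbitrary initial history in $L^2(-L,0)$, where $L=(4|E|+4)\tau$. It reads
\begin{equation}\label{eq:fb}
\int_{[0,L]}X(d\nu)\,\eta(t-\nu)=y(t)-Kw(t),\qquad U(t)=\int_{[\tau,L]}Y(d\nu)\,\eta(t-\nu),\qquad t>0 .
\end{equation}
Here $X\in\M[0,L]$ has a causal inverse, so that the first equation is an IDE for $\eta$, and $Y\in\M[\tau,L]$. This is the classical realization of a controller as a right fraction $YX^{-1}$. The gains are obtained below by finitely many convolutions and one truncation of $R$.

\begin{proof}[Proof of (i)$\Rightarrow$(ii) and (i)$\Rightarrow$(iii)]
\emph{Step 1: a right inverse of $F$.} Write $\Phi_e,\Psi_e$ for the values at $x=1$. Let $\mathcal I=F\M^{n+m}$, a submodule of $\M^n$. It contains the columns of $F_e=C_{e0}+C_{e1}\Phi_e$ for every $e$.

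We show by induction along the sweep that $\mathcal I$ contains the columns of $C_{e0}$ and $C_{e1}$ for all $e\in S$. Assume this for $S$. If $u\in\mathcal U(S)$, then $\Psi_eu=0$ for $e\notin S$, so
\[
Bu=\sum_{e\in S}C_{e1}\Psi_eu-F(0,u)\in\mathcal I .
\]
Thus $W(S)\subset\mathcal I$. If one end of a new edge $e$ passes the test, the columns of the other end lie in $\mathcal I$ by one of the identities
\[
C_{e0}=F_e-C_{e1}\Phi_e,\qquad C_{e1}=(F_e-C_{e0})\Phi_e^{-1}.
\]
This completes the induction. Each step widens the supports of the preimages by at most $2\tau$ on each side. When $S=E$, all the $\mathbf e_i$ have been reached. We obtain $P\in\M[-2|E|\tau,2|E|\tau]$ with $FP=I$, which proves (ii).

\emph{Step 2: causal gains.} Let $\rho=(2|E|+1)\tau$. By Lemma~\ref{lem:IDE}(c), the two blocks $X_0,Y_0\in\M[-\rho,\rho]$ of $MP$ satisfy $\Delta X_0+\Gamma Y_0=I$. Let $R_0$ be the restriction of $R$ to $[0,\rho+\tau)$, and set
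\[
N=I-\Delta R_0=\Delta(R-R_0).
\]
The two expressions show that $N\in\M[\rho+\tau,\rho+2\tau]$. Define
\[
X=R_0+X_0N\in\M[0,L],\qquad Y=Y_0N\in\M[\tau,L].
\]
Then
\begin{equation}\label{eq:bezout}
\Delta X+\Gamma Y=\Delta R_0+N=I .
\end{equation}
In particular $X=R(I-\Gamma Y)$. Since $\Gamma Y$ is supported in $[\tau,\infty)$, the series $\sum_{j\geq0}(\Gamma Y)^j\Delta$ is locally finite and is a causal inverse of $X$.

\emph{Step 3: the closed loop.} On each interval $(j\tau,(j+1)\tau)$, the input is determined by earlier values of $\eta$. It determines $w$ and $\xi$ on that interval, and then $\eta$ by convolution with $X^{-1}$. The closed loop therefore has a unique solution, which depends continuously on the initial data.

For $t>\tau$, equation~\eqref{eq:IDE} involves only positive times, at which $\xi=X*\eta$ and $U=Y*\eta$. By~\eqref{eq:bezout}, it reduces to $\eta(t)=0$. Hence $\xi$, $U$ and the memory of the controller vanish after time $\tau+L$. By Lemma~\ref{lem:IDE}(a), $w(t)=0$ for $t\geq2\tau+L=T_*$.
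\end{proof}

\section{Couplings for which the spectral condition fails}\label{sec:bad}
The converse rests on the fact that the couplings can steer the adjoint equation between any two nonzero vectors while meeting finitely many integral constraints.

\begin{lem}\label{lem:steer}
Let $s\in\R$ and $A\subset E$. For $e\in A$, let $a_e,b_e\in\R^{n_e}$ be nonzero rows. Let $\gamma\in\R^m$ be a row that annihilates $\mathcal U(E\setminus A)$. Then there are smooth $\Sigma_e$ with zero diagonal and solutions $\psi_e$ of $\psi_e'=-\psi_e\Lambda_e^{-1}(\Sigma_e-s)$, for $e\in A$, such that
\[
\psi_e(0)=a_e,\qquad\psi_e(1)=b_e,\qquad\sum_{e\in A}\int_0^1\psi_e\Lambda_e^{-1}H_e\,dx=\gamma .
\]
\end{lem}
The proof is in Appendix~\ref{app:steer}.

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Suppose that the sweep stops at $S\neq E$. Let $A=E\setminus S$ and $s\in\R$. For each end $h$ of an edge of $A$, we have $\im C_h\not\subset W(S)$. So the rows $p$ with $pC_h=0$ form a proper subspace of the annihilator of $W(S)$. Finitely many proper subspaces do not cover a real vector space. We can therefore choose $p$ annihilating $W(S)$ with $pC_h\neq0$ for all these ends.

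The row $\gamma=-pB$ annihilates $\mathcal U(S)$. Apply Lemma~\ref{lem:steer} with $a_e=pC_{e0}$ and $b_e=-pC_{e1}$. For $e\in S$, take $\Sigma_e=0$ and $\psi_e=0$. Then~\eqref{eq:adj} holds, so $s$ is an uncontrollable mode and (ii) fails. With $s=1$, identity~\eqref{eq:hidden} shows that (iv) fails.
\end{proof}

For chains of any length, the answer is the following.
\begin{cor}\label{cor:chain}
Consider a chain of $2\times2$ systems whose transmission coefficients between neighbouring edges are all nonzero. An inlet configuration is stabilizable for every coupling if and only if it contains the inlet at an extremity of the chain or both inlets of an interior junction.
\end{cor}
\begin{proof}
Each $\im C_h$ is the whole space of inlet values at the vertex of $h$. At an extremity this is obvious. At an interior junction, the outlet column is independent of the inlet column because the transmission coefficient is nonzero. The sweep therefore starts exactly when some vertex has all its inlets actuated, and it then passes from each edge to its neighbours.
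\end{proof}
Thus each of the three configurations treated under a spectral assumption in~\cite{BAB2} is not stabilizable for some couplings, for \emph{every} choice of nonzero boundary coefficients. The example of~\cite{BAB2} concerns one of them, with particular coefficients.

\section{The minimal number of inputs}\label{sec:number}
Let $m_*$ be the least $m$ for which some configuration $(B,H)$ satisfies the conditions of Theorem~\ref{thm:main}.

A \emph{schedule} is an ordering $e_1,e_2,\dots$ of the edges together with an orientation of each edge, from its \emph{tail} end to its \emph{head} end. List the ends in the order tail of $e_1$, head of $e_1$, tail of $e_2$, and so on. Let $j(h)$ be the increase in the dimension of the sum of the spaces $\im C_{h'}$ when $h$ is added to the ends before it. Then $\sum_hj(h)=n$, and $j(h)$ depends only on the preceding ends at the same vertex.

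\begin{lem}\label{lem:schedule}
For arbitrary junction matrices, $m_*$ is the minimum over all schedules of $\sum_{h\text{ tail}}j(h)$. It is attained with $H=0$ and with each input acting at a single vertex.
\end{lem}
\begin{proof}
Given a schedule, let $V_k$ be the sum of the first $2k$ spaces $\im C_h$. For each tail $h$, choose $j(h)$ columns of $C_h$ that produce the increase in dimension, and take all these columns as $B$. The tail $h$ of $e_k$ then satisfies
\begin{equation}\label{eq:tail}
\im C_h\subset\im B+V_{k-1},
\end{equation}
so $(B,0)$ is sweeping.

Conversely, a sweeping configuration defines a schedule in which the tails are the ends that passed the test. Inclusion~\eqref{eq:tail} holds for it. Hence $\dim(\im B+V_k)-\dim(\im B+V_{k-1})$ is at most $j(\text{head of }e_k)$. Summing over $k$ gives $n\leq m+\sum_{h\text{ head}}j(h)$.
\end{proof}

\subsection{Nondegenerate junctions}
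Call the junctions \emph{nondegenerate} if no minor of any $Q_v$ vanishes. This holds on an open dense set of full measure. With $n_v$ the number of inlets at $v$, it means that any $n_v$ columns of $[I,-Q_v]$ are independent.

For an inlet configuration $Z$ and a set $A\subset E$, define
\begin{align*}
\iota_v(A)&=\text{number of inlets at $v$ that belong to edges of $A$ and are not in $Z$},\\
o_v(A)&=\text{number of outlets at $v$ that belong to edges outside $A$}.
\end{align*}
Given a total order $\prec$ on $V$, let $E_v^+$ and $E_v^-$ be the sets of edges joining $v$ to later and to earlier vertices. The \emph{brush number}~\cite{MNP} is
\[
b(G)=\min_\prec\sum_v\big(|E_v^+|-|E_v^-|\big)_+,\qquad\text{where }x_+=\max(x,0).
\]

\begin{thm}\label{thm:brush}
Assume that the junctions are nondegenerate.
\begin{enumerate}
\item[(a)] An inlet configuration is sweeping if and only if there is an order $\prec$ with $\iota_v(E_v^+)\leq o_v(E_v^+)$ for all $v$.
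\item[(b)] The minimal number of inputs is attained by an inlet configuration and equals
\begin{equation}\label{eq:mstar}
m_*=\min_\prec\sum_v\Big(n_v-\sum_{e\in E_v^-}n_e\Big)_+ .
\end{equation}
In particular, $m_*=b(G)$ if all the systems are $2\times2$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $S$ be the set of swept edges and $A=E\setminus S$. The space $W(S)$ is a direct sum over the vertices. Its summand at $v$ is spanned by $n_v-\iota_v(A)+o_v(A)$ distinct columns of $[I,-Q_v]$. An unswept end at $v$ has an outlet, whose column is not among them. By nondegeneracy, this end passes the test if and only if
\begin{equation}\label{eq:fire}
\iota_v(A)\leq o_v(A),
\end{equation}
and then all unswept ends at $v$ pass it.

The sweep can thus be run one vertex at a time. If it succeeds, order the vertices as they are used and put the unused ones last. For a used vertex, the inequality in (a) is~\eqref{eq:fire}. For an unused one, $E_v^+$ is empty. Conversely, an order as in (a) tells us how to run the sweep.

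(b) For a given order, (a) requires exactly $(n_v-\sum_{e\in E_v^-}n_e)_+$ actuated inlets at $v$. This proves the upper bound.

For the lower bound, fix a schedule. A set of ends at $v$ spans a space of dimension $\min(n_v,\sum n_e)$, the sum running over their edges. Say that $v$ is \emph{saturated} once this dimension has reached $n_v$, and order the vertices by the moment of their saturation in the list of ends. Let $h_e$ be the end of $e$ at its later vertex. We claim that
\[
j(h_e)\geq j(\text{head of }e).
\]
This is clear if $h_e$ is the head or if $j(h_e)=n_e$. Otherwise $h_e$ is the tail, and its vertex is saturated at $h_e$ or before. The vertex of the head was saturated still earlier, so $j(\text{head of }e)=0$. The claim gives
\[
\sum_{h\text{ head}}j(h)\leq\sum_v\sum_{e\in E_v^-}j(h_e)\leq\sum_v\min\Big(n_v,\sum_{e\in E_v^-}n_e\Big).
\]
Subtracting from $n=\sum_vn_v$ and applying Lemma~\ref{lem:schedule} proves~\eqref{eq:mstar}. For $2\times2$ systems, $n_v=|E_v^+|+|E_v^-|$ and $n_e=2$.
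\end{proof}

Known results on $b(G)$ now apply to networks of $2\times2$ systems with nondegenerate junctions. A tree needs half as many inputs as it has vertices of odd degree~\cite{MNP}. Deciding whether $b(G)\leq m$ is NP-complete~\cite{Biedl,GMNP}. Since Cauchy matrices are nondegenerate, computing $m_*$ is NP-hard, although a given configuration is easy to test.

\subsection{Kirchhoff-type junctions}
Let all the systems be $2\times2$, so that the inlets and outlets at $v$ are both indexed by the ends at $v$. The junctions are of \emph{Kirchhoff type} if $Q_v=D_v+\alpha_v\beta_v^\top$, where $D_v$ is diagonal and the vectors $\alpha_v,\beta_v$ have no zero entry. Continuity of pressure and conservation of flow lead to this form.

Contracting all edges of $G$ that lie on a cycle yields a tree whose edges are the bridges of $G$. Let $\ell$ be its number of leaves, with $\ell=2$ if there is no bridge.

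\begin{thm}\label{thm:kirchhoff}
For $2\times2$ systems with Kirchhoff-type junctions, $m_*=|E|-|V|+\ell$.
\end{thm}
The same expression occurs in the study of eigenvalue multiplicities of quantum graphs~\cite{KP}. The upper bound below adapts the construction of $st$-numberings~\cite{LEC} to edges. It allows directed cycles, unlike the orientations used in~\cite{AZ}.

\begin{proof}
Here $\im C_h=\operatorname{span}(\mathbf e_h,\alpha_v)$, so $k\geq1$ ends at $v$ span a space of dimension $\min(k+1,\deg v)$. Consequently
\[
j(h)=1+\mathbf 1_{\{h\text{ is first at its vertex}\}}-\mathbf 1_{\{h\text{ is last at its vertex}\}} .
\]
Let $f$ count the vertices whose first edge is outgoing, and $g$ those whose last edge is incoming. Then $\sum_{h\text{ tail}}j(h)=|E|-|V|+f+g$. By Lemma~\ref{lem:schedule}, we must show that the minimum of $f+g$ is $\ell$.

\emph{Lower bound.} The tail of the first edge and the head of the last edge show that $f+g\geq2$. If there are bridges, consider the set of vertices contracted to a leaf. Exactly one bridge touches it. If this bridge is outgoing, the first edge touching the set has its tail there, and that vertex counts in $f$. If it is incoming, the last such edge gives a vertex that counts in $g$. Hence $f+g\geq\ell$.

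\emph{Upper bound.} Choose a \emph{terminal} vertex in each of these sets, or any two vertices if there is no bridge. A minimal subtree containing the terminals contains every bridge. Orient it away from one terminal $v_0$, and give its edges distinct times that increase along directed paths. Add a fictitious incoming edge at $v_0$ with time $-\infty$, and a fictitious outgoing edge at every other terminal with time $+\infty$. The following property holds:
\begin{center}
$(*)$\quad at each vertex reached so far, the first edge is incoming and the last edge is outgoing.
\end{center}
Let $t^-(v)<t^+(v)$ be the times of these two edges. Suppose that some edge is still missing. The missing edges lie on cycles, so there is a path of new edges, with new interior vertices, between two old vertices $v$ and $v'$, possibly equal. Exchanging $v$ and $v'$ if necessary, we have $t^-(v)<t^+(v')$. Orient the path from $v$ to $v'$, and give it unused increasing times in $(t^-(v),t^+(v'))$. This preserves $(*)$.

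When all edges are scheduled, remove the fictitious ones. Only $v_0$ can count in $f$, and only the other terminals can count in $g$. Thus $f+g\leq\ell$.
\end{proof}
For the $k\times k$ grid with $k\geq2$, this gives $m_*=(k-1)^2+1$. Ordering the vertices row by row gives $b(G)\leq2k-2$. An arbitrarily small change of the junction matrices can therefore reduce $m_*$ from quadratic to at most linear in $k$.

\section{The remaining configurations}\label{sec:index}
Some configurations that are not sweeping fail more rarely than others. In this section the systems are $2\times2$, the junctions are nondegenerate, and $Z$ is an inlet configuration.

For $A\subset E$, let $V(A)$ be the set of vertices touched by $A$. Call a nonempty set $A$ a \emph{fort} if $\iota_v(A)>o_v(A)$ for all $v\in V(A)$. Its \emph{weight} is the number of signals that feed it:
\[
\kappa(A)=\#\{\text{inlets of $A$ that lie in }Z\}+\sum_{v\in V(A)}o_v(A).
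\]
Let $\kappa_Z$ be the least weight of a fort, with $\kappa_Z=\infty$ if there is none. By~\eqref{eq:fire} and the monotonicity of the sweep, $\kappa_Z=\infty$ exactly when $Z$ is sweeping.

\begin{thm}\label{thm:index}
Under these assumptions, let $r\geq0$ be an integer, and consider the space $C([0,1]^r;\mathcal S)$ of $r$-parameter families of couplings.
\begin{enumerate}
\item[(a)] If $r<\kappa_Z$, the families all of whose members satisfy the spectral condition form a residual set.
\item[(b)] If $r\geq\kappa_Z$, there is a nonempty open set of families each of which has a member with an uncontrollable mode in $(0,\infty)$.
\end{enumerate}
\end{thm}
Since $G$ is connected, $\kappa_Z\geq1$ as soon as $Z\neq\emptyset$. So one input on any inlet gives the spectral condition for generic couplings, whereas $b(G)$ inputs are needed to obtain it for all couplings. For a chain with $k$ inputs at distinct interior junctions, the only fort is $E$, and $\kappa_Z=k$. This quantifies the remark in~\cite{BAB2} that the two-input assumption is weaker than the one-input assumption. With one interior input, a path of couplings can robustly meet a non-stabilizable plant. With two, a generic path avoids such plants, but a two-parameter family can robustly meet them.

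We need the following lemma, proved in Appendix~\ref{app:jets}. Call $\Sigma_e$ \emph{rough} if its $(1,2)$ entry is not of class $C^1$. Let $\K=\R$ if $s$ is real and $\K=\C$ otherwise.

\begin{lem}\label{lem:jets}
Let $n_e=2$.
\begin{enumerate}
\item[(a)] If $\Sigma_e$ is rough and $b\in\K^2$ is a nonzero row, the derivative of $\Sigma_e\mapsto b\,\Phi_e(1,s)$ maps the smooth real perturbations with zero diagonal onto $\K^2$.
\item[(b)] Let $T$ be a real matrix with $\det T=e^{-\operatorname{tr}\Lambda_e^{-1}}$, and let $b\neq0$ and $c$ be real rows. There is a rough $\Sigma_e$ with $\Phi_e(1,1)=T$ and $b\,\partial_s\Phi_e(1,1)=c$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
For $A\subset E$, let $\mathcal L(A)$ be the space of rows $p$ with $pB=0$ and $pC_h=0$ for all ends of edges outside $A$. Define
\[
\mathcal G_A(\Sigma,s,p)=\big(pC_{e0}+pC_{e1}\Phi_e(1,s)\big)_{e\in A}\in\K^{2|A|}.
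\]
For $p\in\mathcal L(A)$, the equation $pF(s)=0$ is equivalent to $\mathcal G_A=0$. By nondegeneracy, the block of $\mathcal L(A)$ at $v$ has dimension $(\iota_v(A)-o_v(A))_+$. For a fort, this gives
\[
\dim\mathcal L(A)=2|A|-\kappa(A).
\]

(a) Suppose that $pF(s)=0$ with $0\neq p\in\K^n$. On each edge, $pC_{e0}$ and $pC_{e1}$ are both zero or both nonzero. Let $A$ be the set of edges where they are nonzero. Then $p\in\mathcal L(A)$, and $p$ has a nonzero block at each vertex of $V(A)$. So $A$ is a fort.

Fix a fort $A$, the field $\K$ and an index $i$. Consider the pairs $(s,p)$ with $s\in\R$ or $s\in\C\setminus\R$ according to $\K$, with $p\in\mathcal L(A)$, $p_i=1$, and $pC_h\neq0$ at all ends of $A$. If there are any, they form a manifold of real dimension $(2|A|-\kappa(A))\dim_\R\K$. It is a countable union of compact sets $\mathcal K$. It suffices to show that the families for which $\mathcal G_A(\Sigma(\theta),s,p)$ has no zero on $[0,1]^r\times\mathcal K$ form a dense open set. Openness is clear.

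For density, approximate a given family by one whose off-diagonal entries are polynomials in $(\theta,x)$ plus $\varepsilon|x-\frac12|$. All its members are rough. By Lemma~\ref{lem:jets}(a) and compactness, there is a finite-dimensional space $\mathcal D$ of smooth couplings such that
\[
(\theta,s,p,D)\mapsto\mathcal G_A(\Sigma(\theta)+D,s,p)
\]
is a submersion near $[0,1]^r\times\mathcal K\times\{0\}$. Its zero set there is a manifold of dimension
\[
\dim\mathcal D+r-\kappa(A)\dim_\R\K<\dim\mathcal D .
\]
The projection of this manifold to $\mathcal D$ has measure zero, so arbitrarily small $D$ lie outside it.

(b) By restricting to a face of the cube, it is enough to treat $r=\kappa_Z$. Take a fort $A$ of this weight. The connected components of a fort are forts and their weights add up, so we may assume $A$ connected. We construct a nondegenerate real zero of $\mathcal G_A$.

\emph{Choice of $p$.} Fix a rooted spanning tree of $A$. At each $v\in V(A)$, mark $\iota_v(A)-o_v(A)-1$ inlets of $A$ that are not in $Z$ and do not lie on the edge to the parent of $v$. In the block of $\mathcal L(A)$ at $v$, the rows that vanish on the marked inlets form a line. Let $p_v$ span it, and let $p=(p_v)$. The row $p_v$ annihilates $n_v-1$ prescribed columns of $[I,-Q_v]$, hence no others. In particular it annihilates no outlet column of $A$. So $a_e=pC_{e0}$ and $b_e=-pC_{e1}$ are nonzero for $e\in A$.

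\emph{Choice of the transfer matrices.} Take real $T_e^0$ with $b_eT_e^0=a_e$ and $\det T_e^0=e^{-\operatorname{tr}\Lambda_e^{-1}}$. On tree edges, set $T_e=T_e^0$. On the other edges of $A$, set
\[
T_e=(I+t\,b_e^\perp b_e)T_e^0=T_e^0+t\,b_e^\perp a_e,
\]
where $b_e^\perp$ is a nonzero column with $b_eb_e^\perp=0$. The two conditions on $T^0_e$ remain true for $T_e$. We claim that, for large $t$, the only solutions $q\in\mathcal L(A)$ of
\begin{equation}\label{eq:ker}
qC_{e0}+qC_{e1}T_e=0\qquad(e\in A)
\end{equation}
are the multiples of $p$.

Otherwise, unit solutions orthogonal to $p$ converge to some $q$ along a sequence $t\to\infty$. On an edge outside the tree, dividing~\eqref{eq:ker} by $t$ gives $qC_{e1}\in\R b_e$. Equation~\eqref{eq:ker} also gives $qC_{e0}+qC_{e1}T_e^0\in\R a_e$. So $qC_h\in\R\,pC_h$ at both ends of such an edge.

Now proceed from the leaves to the root. Suppose that $qC_h\in\R\,pC_h$ at all ends of $A$ at $v$, except possibly the one leading to the parent. Then $q$ vanishes on the marked inlets at $v$, so $q_v=c_vp_v$. Equation~\eqref{eq:ker} on the edge to the parent gives $qC_h=c_v\,pC_h$ at the parent's end, and the induction continues. It also shows that all the $c_v$ are equal. Thus $q\in\R p$, a contradiction.

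\emph{Conclusion.} Fix a large $t$ and a complement $\mathcal L'$ of $\R p$ in $\mathcal L(A)$. The linear map in~\eqref{eq:ker} is injective on $\mathcal L'$, with a range of codimension $r+1$. By Lemma~\ref{lem:jets}(b), there are rough couplings $\Sigma^0$ with $\Phi_e(1,1)=T_e$ on $A$ such that $\partial_s\mathcal G_A(\Sigma^0,1,p)$ lies outside this range. By Lemma~\ref{lem:jets}(a), there are $D_1,\dots,D_r\in\mathcal S$ such that
\[
\R^r\times\R\times\mathcal L'\ni(\theta,s,q)\mapsto\mathcal G_A\Big(\Sigma^0+\sum_i\theta_iD_i,\,s,\,p+q\Big)
\]
has an invertible derivative at its zero $(0,1,0)$. It has nonzero Brouwer degree on a small box around this point. Every uniformly close continuous family therefore also gives a zero, with $s$ near $1$ and $p+q\neq0$. Rescaling $\theta$ to $[0,1]^r$ ends the proof.
\end{proof}

\section{Conclusion}
For the networks considered here, a configuration of inputs is either stabilizable in finite time for all in-domain couplings, or not stabilizable at all for some of them. The sweep decides which, and it leads to the exact number of inputs for nondegenerate and for Kirchhoff-type junctions.

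The feedback uses the couplings and the full state. We have not optimized the time $T_*$, and we make no claim of robustness to delays, which is known to require further assumptions on the junctions~\cite{BAB4}. The bad couplings we construct vary in space and may be large. It remains open to characterize the good placements when the couplings are restricted to be constant or to obey a given bound.

\appendix
\section{Proof of Lemma~\ref{lem:IDE}}\label{app:IDE}
\begin{proof}
Expand $\Phi_e(x,s)\Phi_e(x',s)^{-1}$ in its Dyson series with respect to $\Lambda_e^{-1}\Sigma_e$. The term of order $k$ is an integral, over a $k$-dimensional simplex, of products of $k$ bounded matrices and of factors $e^{-s\delta_j\Lambda_e^{-1}}$ with $\sum_j|\delta_j|=|x-x'|\leq1$. It is the transform of a measure in $\M[-\tau,\tau]$ with total variation $O(C^k/k!)$. Hence $\Phi_e(x,\cdot)^{\pm1}$ and $\Psi_e(x,\cdot)$ lie in $\M[-\tau,\tau]$, with total variation bounded uniformly in $x$.

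Consider two auxiliary problems:
\begin{itemize}
\item[(A)] equations~\eqref{eq:pde} with $y=Kw+\xi$, where $\xi$ and $U$ are independent inputs;
\item[(B)] equations~\eqref{eq:pde} with $U=0$ and $y=Qz+g$, where $g$ is the input.
\end{itemize}
Integration along characteristics and a contraction on short time intervals show that both are well posed in $L^1$ and in $L^2$, with traces in $L^1_{\rm loc}$ and $L^2_{\rm loc}$ respectively. For zero initial data, the maps from the inputs to $y$, $z$ and $Kw$ are causal, time-invariant and continuous on $L^1_{\rm loc}$. Each is thus convolution with a causal measure, obtained as a weak-$*$ limit of the responses to an approximate identity.

By the choice of $K$, a solution of (A) vanishes at time $t$ if the inputs vanish on $(t-\tau,t)$. So the kernels of (A) are supported in $[0,\tau]$, and the initial data do not affect the traces after time $\tau$. Let $[\Delta,\Gamma]$ be the kernel of the map $(\xi,U)\mapsto y-Qz-BU$. Every solution of (A) satisfies
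\begin{equation}\label{eq:res}
y-Qz-BU=\Delta*\xi+\Gamma*U\qquad\text{for a.e. }t>\tau,
\end{equation}
and for a.e.\ $t>0$ if $w(0)=0$. A solution of the network solves (A) and makes the left side vanish. This proves (a).

Let $R$ be the kernel of the map $g\mapsto y-Kw$ in (B). A solution of (B) with $w(0)=0$ solves (A) with $\xi=R*g$. Then~\eqref{eq:res} gives $g=\Delta*R*g$, so $\Delta R=I$. These are square matrices over a commutative ring, so $R\Delta=I$ as well. This proves (b).

Finally, $w_e=e^{st}(\Phi_ec_e+\Psi_eu)$ solves (A) with $(\xi,U)=e^{st}M(s)(c,u)$. The entries of $M$ are obtained by evaluating $\Phi_e$ and $\Psi_e$ at the ends and by integrating them against $k_e$. Hence $M\in\M[-\tau,\tau]$. For this solution, \eqref{eq:res} reads $F(s)=[\Delta(s),\Gamma(s)]M(s)$, which is (c).
\end{proof}

\section{Proof of Lemma~\ref{lem:steer}}\label{app:steer}
\begin{proof}
Write $\psi_e=\chi_ee^{sx\Lambda_e^{-1}}$. The equation becomes $\chi_e'=\chi_e\Omega_e$, where
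\[
\Omega_e=-e^{sx\Lambda_e^{-1}}\Lambda_e^{-1}\Sigma_e\,e^{-sx\Lambda_e^{-1}}
\]
can be any smooth matrix with zero diagonal. The prescribed end values of $\chi_e$ are nonzero. The integral constraint is $\mathcal J(\chi)=\gamma$, for a linear map $\mathcal J$ that is continuous on $L^2$. The range $\mathcal V$ of $\mathcal J$ is the annihilator of $\mathcal U(E\setminus A)$, so it contains $\gamma$. As $\mathcal V$ is finite-dimensional, it is also the image of every dense subspace of $L^2$.

Call a smooth curve $\chi_e$ \emph{admissible} if every point has a neighbourhood on which either two components do not vanish, or one component is a nonzero constant. On such a neighbourhood, each $\chi_{e,j}'$ is a smooth multiple of a component $\chi_{e,i}$ with $i\neq j$. So $\Omega_e$ exists locally, and then globally by a partition of unity. It remains to find admissible curves satisfying the constraints.

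Choose polynomial curves $\chi^0$ with $\mathcal J(\chi^0)=\gamma$. We may assume that no component is identically zero, since each component can be changed by a nonzero polynomial in $\ker\mathcal J$. Let $\mathcal Z$ be the finite set consisting of $0$, $1$ and the zeros in $[0,1]$ of all the components. Choose smooth $\varphi^1,\dots,\varphi^k$, compactly supported in $[0,1]\setminus\mathcal Z$, whose images form a basis of $\mathcal V$.

Any nonzero vector can be joined to $(1,\dots,1)$ by moving one coordinate at a time, a nonzero coordinate being moved last. If it is traversed smoothly, with a pause at each corner, this path is admissible, because $n_e\geq2$. On the $\varepsilon$-neighbourhood of $\mathcal Z$, replace $\chi^0$ by concatenations of such paths and their reverses, with the prescribed values at $0$ and $1$. Near the boundary of this neighbourhood no component of $\chi^0$ vanishes, and we make the connection smooth by slowing $\chi^0$ to a halt. The resulting curves $\chi^\varepsilon$ are admissible and bounded independently of $\varepsilon$. Hence $\mathcal J(\chi^\varepsilon)\to\gamma$ as $\varepsilon\to0$.

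There are thus coefficients $t_i\to0$ with $\mathcal J(\chi^\varepsilon+\sum_it_i\varphi^i)=\gamma$. For small $\varepsilon$, we have $\chi^\varepsilon=\chi^0$ on the supports of the $\varphi^i$, where all components of $\chi^0$ are bounded away from zero. The corrected curves are therefore admissible.
\end{proof}

\section{Proof of Lemma~\ref{lem:jets}}\label{app:jets}
\begin{proof}
We drop the index $e$.

(a) The derivative in the direction $\delta\Sigma$ is $\int_0^1\psi\Lambda^{-1}\delta\Sigma\,\Phi\,dx$, with $\psi(x)=b\,\Phi(1,s)\Phi(x,s)^{-1}$. Suppose that it is not onto. Then there is a nonzero column $c\in\K^2$ such that $\varphi=\Phi c$ satisfies $\Re(\psi_i\varphi_j)\equiv0$ for $i\neq j$. The matrix $\varphi\psi$ is of class $C^1$, has rank one, and satisfies $(\varphi\psi)'=[\Lambda^{-1}(\Sigma-s),\varphi\psi]$.

Write $\varphi\psi=D+\mathrm iJ$ with $D$ real diagonal and $J$ real. Write $s=\sigma+\mathrm i\omega$ and $\Xi=\Lambda^{-1}(\Sigma-\sigma)$. Then
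\[
D'=[\Xi,D]+\omega[\Lambda^{-1},J],\qquad J'=[\Xi,J].
\]
The diagonal of the first equation shows that $D$ is constant. Its $(1,2)$ entry shows that $(D_{22}-D_{11})\Xi_{12}$ is of class $C^1$. Since $\Sigma$ is rough, $D$ is a multiple of $I$.

If $\K=\R$, then $J=0$. If $\K=\C$, then $\omega\neq0$ and $[\Lambda^{-1},J]=0$, so $J$ is diagonal. The second equation then makes $J$ constant, with $(J_{22}-J_{11})\Xi_{12}\equiv0$. In both cases $\varphi\psi$ is a multiple of $I$, which contradicts its rank.

(b) Write $\Phi(1,s)=e^{-s\Lambda^{-1}}\Theta(s)$. Let $\Sigma$ be a sum of bumps supported on successive disjoint intervals, each bump occupying one off-diagonal entry $(i,j)$. Then $\Theta(s)$ is the ordered product of the elementary matrices $I+t(s)\,\mathbf e_i\mathbf e_j^\top$, where, for the corresponding bump,
\[
t(s)=\lambda_i^{-1}\int\Sigma_{ij}(x)\,e^{sx(1/\lambda_i-1/\lambda_j)}\,dx .
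\]
Since $\lambda_i\neq\lambda_j$, the pair $(t(1),t'(1))$ can be prescribed freely for each bump. Elementary matrices generate $SL_2$ over the local ring $\R[\epsilon]/(\epsilon^2)$. Hence $\Theta(1)\in SL_2(\R)$ and the trace-free matrix $\Theta(1)^{-1}\Theta'(1)$ can both be prescribed. Take $\Theta(1)=e^{\Lambda^{-1}}T$. Then
\[
b\,\partial_s\Phi(1,1)=-b\Lambda^{-1}T+bT\,\Theta(1)^{-1}\Theta'(1),
\]
and this can be any row because $bT\neq0$. One further continuous bump in the entry $(1,2)$, not of class $C^1$ and with $t(1)=t'(1)=0$, makes $\Sigma$ rough without changing these values.
\end{proof}

\end{document}
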